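# The Amortized Cost of Keeping Noise-Free Leaders Near-Optimal in Changing Undirected Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often the leaders of a noisy consensus network must be replaced when the network changes. The network is weighted, undirected and connected, it has at most $k$ noise-free leaders, and each update alters one link. We show that first-order coherence can be kept within a factor $1+\varepsilon$ of optimal at all times with $O(\min\{k,\varepsilon^{-2}\})$ amortized leader changes per update. For large $k$ and small $\varepsilon$, no strategy does better in the worst case, even if it knows the updates in advance. For second-order coherence the answer is $\min\{k,\varepsilon^{-3}\}$, up to a factor polylogarithmic in $1/\varepsilon$. The upper bounds do not depend on the number of nodes or on the weights. They come from a deterministic online algorithm that runs in polynomial time apart from calls to a solver for the static problem, which may be approximate. In contrast, staying within one percent of optimal can require order $k$ changes per update for noise-corrupted leaders, or when the objective is the convergence rate.

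## I. Introduction

In a leader-follower consensus network, the leaders hold a reference value and the followers track it using relative information from their neighbors. Under stochastic disturbances, performance is measured by the *coherence*, the total steady-state variance of the followers [1], [2]. The leader selection problem asks for the $k$ leaders that minimize this variance.

Patterson, Yi, and Zhang [3] expressed coherence through resistance distances and found optimal leaders in cycles, paths, and trees. They observed that the two optimal leaders of a perfect tree of height at least four do not depend on the height. They also proposed a rule for growing a binary tree that, in experiments, keeps these two leaders optimal. This raises a general question. Appointing a leader is costly, and an operator rarely controls how the network evolves. How many leaders must be replaced to keep an arbitrarily changing network near its best performance?

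We answer this question for noise-free leaders in connected, undirected, weighted networks that change one link at a time. We consider the measures $\operatorname{tr}(L_{FF}^{-p})$, where $L_{FF}$ is the follower block of the Laplacian and $p$ is a fixed positive integer. The cases $p=1$ and $p=2$ are first-order and second-order coherence. For large $k$ and small $\varepsilon$, the worst-case amortized number of leader changes per update needed to stay within $1+\varepsilon$ of optimal is of order
$$\min\{k,\ \varepsilon^{-(p+1)}\}.$$
Our bounds match up to a constant for $p=1$, and up to a power of $\log(1/\varepsilon)$ for $p\ge2$. Thus exact optimality can require replacing a constant fraction of the leaders per update, while any fixed tolerance reduces the average to a constant.

The upper bound is a reduction. It turns any static $\alpha$-approximation into an online $(1+\varepsilon)\alpha$-approximation with polynomial overhead. Its basis is that, when few leaders can be removed cheaply, almost every leader has a region of its own. The best position inside that region is nearly independent of the rest of the network.

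The static problem has been approached through convex relaxation [4] and supermodularity [5], [6]. For $p=1$ it is NP-hard, has an approximation scheme on graphs of bounded tree-width [6], and is solvable exactly on paths and cycles [7]. Changing topologies are considered in [5], and Markov-switching networks in [8]. These works address performance rather than the number of leader changes it requires.

The closest published results concern consistent $k$-median clustering [9], where points arrive in, or leave, a fixed metric space. Fichtenberger et al. [10] introduced epochs with spare centers, together with "robust" centers that seldom move. Bhattacharya, Costa, and Farokhnejad [11] handled deletions by considering budgets both above and below $k$. They obtain a constant-factor approximation with $O(\log^2\Delta)$ amortized changes, where $\Delta$ is the aspect ratio, and Fan [12] obtains $O(\log^3\Delta)$ changes in the worst case. Our epochs, and the idea of storing durable centers, are adapted from [10], [11]. Their analysis does not apply here. A follower's variance is not its distance to the nearest leader, and one link can change every resistance distance.

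Section II gives the model. Section III develops the building blocks, and Section IV proves the main bounds. Section V shows that three natural variants behave differently, and Section VI concludes.

## II. System Model and Problem Formulation

### A. Dynamics and Coherence

Let $G$ be a connected undirected graph with node set $V$, link weights $w_{ij}\ge0$, and Laplacian $L$. The leaders $S\subseteq V$ hold the value $0$, and $F=V\setminus S$ is the set of followers. With unit white noise $d$, the first-order and second-order dynamics are
$$\dot x=-L_{FF}x+d\qquad\text{and}\qquad \ddot x=-L_{FF}x-L_{FF}\dot x+d .$$
Diagonalizing $L_{FF}$ shows that the total steady-state variances of $x$ are $\frac12\operatorname{tr}(L_{FF}^{-1})$ and $\frac12\operatorname{tr}(L_{FF}^{-2})$. We fix an integer $p\ge1$ and define
$$R(S)=\operatorname{tr}(L_{FF}^{-p}),\qquad R^*(b)=\min_{|S|\le b}R(S),$$
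with $R(\emptyset)=\infty$ and $R(V)=0$. Constants in $O(\cdot)$ depend only on $p$. We write $S+v$ and $S-v$ for adding and removing a node.

### B. Changing Networks

An *update* is one of the following operations:

- changing the weight of one link, which includes inserting or deleting it;
- attaching a new node by one link;
- removing a node that has one link.

The update *touches* the two ends of that link. A node with several links arrives or departs through several updates.

Let $G_0,\dots,G_N$ be connected networks with more than $k$ nodes, each obtained from its predecessor by an update. We must choose a set $S_t$ of at most $k$ leaders in each $G_t$. The number of *handovers* is $\sum_{t=1}^N|S_t\setminus S_{t-1}|$. An *online* algorithm chooses $S_t$ without knowing later networks.

An *$\alpha$-oracle* takes the current network and a budget $b$. It returns $\min\{b,|V|\}$ leaders whose cost is at most $\alpha R^*(b)$. Exhaustive search is a $1$-oracle.

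## III. Relationship to Resistance Distance and Random Loops

### A. Green Matrices and Loops

Let $\mathcal E(u,u')=u^{\mathsf T}Lu'$ and $\mathcal E(u)=\mathcal E(u,u)$. For $F\subsetneq V$, let $K_F$ be $L_{FF}^{-1}$ padded with zeros. Let $\sigma(F)$ be its largest eigenvalue, with $\sigma(\emptyset)=0$.

We use the following standard facts about $K_F$ and the continuous-time random walk with generator $-L$ [3], [13]. The entries of $K_F$ are nonnegative, and $K_F(i,i)$ is the resistance distance $r(i,V\setminus F)$. The ratio $K_F(i,v)/K_F(v,v)$ is the probability that the walk from $i$ reaches $v$ before leaving $F$. Finally,
$$x^{\mathsf T}K_Fx=\max\{(x^{\mathsf T}u)^2:\ u=0\text{ off }F,\ \mathcal E(u)\le1\}. \tag{1}$$

A *loop* $\omega$ is a trajectory of the walk that ends where it starts, and $|\omega|$ is its duration. The Markov loop measure [14] is
$$\nu=\sum_{i\in V}\int_0^\infty \mathbb P^{\,t}_{ii}\,\frac{dt}{t},$$
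where $\mathbb P^{\,t}_{ii}$ is the law of the walk from $i$ up to time $t$, restricted to the event that it ends at $i$. Hence
$$\int_{\omega\subseteq F}|\omega|^p\,d\nu=\int_0^\infty t^{p-1}\operatorname{tr}e^{-tL_{FF}}\,dt=(p-1)!\,\operatorname{tr}K_F^p. \tag{2}$$
So $R(S)$ is the total weight of the loops that avoid $S$.

**Proposition 1.** *The function $R$ is nonincreasing. The loss $R(S-s)-R(S)$ does not decrease when other leaders are removed from $S$. For disjoint sets $C_1,\dots,C_q$ and nonempty $S$,*
$$R(S)\ge\sum_a\operatorname{tr}K_{C_a\setminus S}^p. \tag{3}$$

*Proof.* Apply (2). The loss is the weight of the loops that meet $S$ only at $s$. The terms on the right of (3) are the weights of disjoint families of loops avoiding $S$. ∎

**Proposition 2.** *Let $G'$ arise from $G$ by updates that touch a set $X$. If $C$ is disjoint from $X$, then $C\subseteq V$ if and only if $C\subseteq V'$, and in that case $L_{CC}=L'_{CC}$. Consequently,*
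$$R_{G'}\big((S\cup X)\cap V'\big)\le R_G(S),\qquad R_G^*(k+|X|)\le R_{G'}^*(k).$$

*Proof.* No node of $C$ and no link meeting $C$ has changed. Taking $C=V\setminus(S\cup X)$ gives the first inequality. Exchanging the roles of $G$ and $G'$ gives the second. ∎

### B. Cells and Centers

For $s\in S$, let $h_s(i)$ be the probability that the walk from $i$ first meets $S$ at $s$. These functions sum to $1$. A *cell* of $s$ is any set $C$ with
$$\{h_s\ge 5/6\}\subseteq C\subseteq\{h_s>1/2\}.$$
Cells of different leaders are disjoint, and each cell contains exactly one leader.

A *center* of a set $C$ is a node $z\in C$ that minimizes $\operatorname{tr}K_{C-z}^p$. Nodes $u,v\in C\subsetneq V$ are *$\delta$-close in $C$* if
$$K_C(u,v)^2\ge(1-\delta)K_C(u,u)K_C(v,v).$$
In that case, the walk from either node reaches the other before leaving $C$ with probability at least $1-\delta$. Centers and closeness depend only on $L_{CC}$, so they are unaffected by updates that do not touch $C$.

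### C. Useful Results on Cells

The first lemma shows that leaders whose cells have small $\sigma$ can be thinned out cheaply. Let $\Gamma=500^p$.

**Lemma 3.** *Let $|S|\ge2$, and let $C_s$ be a cell of each $s\in S$. Every $B\subseteq S$ has a subset $B'$ with $|B'|\ge|B|/2$ and*
$$R(S\setminus B')\le\Gamma\Big(R(S)+\sum_{s\in B}\sigma(C_s)^p\Big).$$

*Proof.* The Schur complement $\hat L$ of $L$ onto $S$ is the Laplacian of a connected graph with weighted degrees $\gamma_s=\mathcal E(h_s)$. It satisfies $\mathcal E(u)\ge u_S^{\mathsf T}\hat Lu_S$. In a maximum cut of this graph, every node sends at least half of its degree across the cut. Let $B'$ be the larger of the two parts into which the cut divides $B$. If $u$ vanishes on $S\setminus B'$ and $\mathcal E(u)\le1$, the cut edges give
$$\sum_{s\in B'}\gamma_su(s)^2\le2 .$$

Let $f_s=6\max\{h_s-5/6,0\}$. Then $f_s$ is supported in $C_s$, $f_s(s)=1$, and $\mathcal E(f_s)\le36\gamma_s$. Each link meets at most two cells, so
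$$\mathcal E\Big(\sum_{s\in B'}u(s)f_s\Big)\le2\sum_{s\in B'}u(s)^2\mathcal E(f_s)\le144 .$$
Thus $u-\sum_{s\in B'}u(s)f_s$ vanishes on $S$ and has energy at most $13^2$. By (1) and the Cauchy–Schwarz inequality,
$$K_{(V\setminus S)\cup B'}\preceq338\,K_{V\setminus S}+4\sum_{s\in B'}f_sf_s^{\mathsf T}/\gamma_s .$$
The $f_s$ are orthogonal, so the nonzero eigenvalues of the last term are $4\|f_s\|^2/\gamma_s\le144\,\sigma(C_s)$. The triangle inequality for the Schatten $p$-norm completes the proof. ∎

Next, any two nodes that suppress the slowest mode of a set are close.

**Lemma 4.** *Let $u,v\in C\subsetneq V$. If $\sigma(C-u)$ and $\sigma(C-v)$ are at most $\delta\sigma(C)/4$, then $u$ and $v$ are $\delta$-close in $C$.*

*Proof.* Give the functions supported in $C$ the inner product $\mathcal E$. The vector $K_Ce_v$ represents evaluation at $v$. Closeness says that the squared sine of the angle between $K_Ce_u$ and $K_Ce_v$ is at most $\delta$.

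Let $\psi$ be a top eigenvector of $K_C$ with $\mathcal E(\psi)=1$, so that $\|\psi\|^2=\sigma(C)$. If $x(v)=0$ and $\mathcal E(x)=1$, then
$$\mathcal E(x,\psi)^2=\frac{(x^{\mathsf T}\psi)^2}{\sigma(C)^2}\le\frac{\|x\|^2}{\sigma(C)}\le\frac{\sigma(C-v)}{\sigma(C)}\le\frac\delta4 .$$
So the angle between $\psi$ and $K_Ce_v$ has sine at most $\sqrt\delta/2$, and the same holds for $u$. Sines of angles between lines obey the triangle inequality. ∎

The main tool allows any number of leaders to move to nearby centers at once.

**Lemma 5.** *There is $c_p\in(0,1/48]$ with the following property. For $0<\varepsilon\le1$, set*
$$\delta=c_1\varepsilon\quad(p=1),\qquad \delta=c_p\,\varepsilon/\log_2^p(2/\varepsilon)\quad(p\ge2). \tag{4}$$
*Let $P$ be a leader set, and let $C_1,\dots,C_q\subsetneq V$ be disjoint sets with $P\cap C_a=\{v_a\}$. Suppose $v_a$ is $\delta$-close in $C_a$ to a center $z_a$ of $C_a$. If $S$ is obtained from $P$ by replacing each $v_a$ with $z_a$, then $R(S)\le(1+\varepsilon)R(P)$.*

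The proof is given in Appendix A.

Finally, we measure how the functions $h_s$ change. The *profile* of $(G,S)$ is the family $(h_s)_{s\in S}$, with each function extended by zero to nodes outside $V$. To compare two profiles, pad both with zero functions and match them so as to minimize the sum of the sup-norm differences. This minimum, their *distance*, obeys the triangle inequality.

**Lemma 6.** *The profile moves by a distance of at most:*

1. *$2$, when one leader is added or removed and both leader sets are nonempty;*
2. *$4\delta$, when a leader $s$ is replaced by a node $z$ that is $\delta$-close to it in a set $C$ with $C\cap S=\{s\}$;*
3. *$|X|$, when updates touch a set $X$ whose existing nodes are all leaders before and after, and the other leaders are unchanged.*

*Proof.* 1) After adding $v$, we have $h_s-h'_s=h_s(v)h'_v$ for $s\in S$. These differences have total norm $1$, and the new function contributes $1$.

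2) Let $(g_v)$ be the profile of $S+z$. For $v\in S-s$,
$$h_v=g_v+h_v(z)g_z,\qquad h'_v=g_v+h'_v(s)g_s .$$
By closeness, $\sum_{v\ne s}h_v(z)\le\delta$ and $\sum_{v\in S-s}h'_v(s)\le\delta$. So these leaders contribute at most $2\delta$. Both profiles sum to $1$, which gives $\|h_s-h'_z\|_\infty\le2\delta$ as well.

3) The functions of leaders outside $X$ do not change. At most $|X|$ matched pairs remain, and each contributes at most $1$. ∎

## IV. Leader Replacement Analysis

### A. An Online Algorithm

Fix $0<\varepsilon\le1$ and take $\delta$ from (4). The algorithm works in epochs. It stores a family of disjoint cells, initially empty, together with a center of each.

> **Algorithm 1.** One epoch, starting from the current network $G$.
>
> 1. For $j=0,1,\dots$, obtain $A_j$ from the oracle with budget $k+2j$. Repeatedly remove a leader of least loss until a set $P_j$ of size $\max\{k-2j,0\}$ remains. Let $\ell\ge1$ be the first index with $R(P_\ell)>(1+\varepsilon)R(A_\ell)$. Set $P=P_{\ell-1}$.
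> 2. Discard the stored cells touched since the previous epoch began. Whenever a remaining cell contains exactly one node of $P$, and that node is $\delta$-close to the stored center, replace the node by the center. Call the resulting leader set $S$.
> 3. For each $s\in S$, if a stored set is a cell of $s$, keep it and its center. Otherwise, create the cell $\{h_s>2/3\}$ and compute a center of it. Discard all other stored sets.
> 4. Use $S$ as the leader set. After each of the next $\ell-1$ updates, add the touched nodes as leaders and drop any departed node. After the $\ell$-th update, begin a new epoch.

The index $\ell$ exists because $R(\emptyset)=\infty$. Closeness in Step 2 is well defined because an untouched cell is a proper subset of the nodes, both before and after the updates. Each epoch uses $O(k)$ oracle calls and polynomially many arithmetic operations.

**Theorem 7.** *Given an $\alpha$-oracle, Algorithm 1 maintains at most $k$ noise-free leaders with*
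$$R_{G_t}(S_t)\le(1+\varepsilon)^2\alpha\,R^*_{G_t}(k)\quad\text{for all }t.$$
*On every sequence of $N$ updates as in Section II-B, the number of handovers is at most*
$$3k+O(\alpha N\varepsilon^{-2})\quad\text{for }p=1,$$
$$3k+O\big(\alpha N\varepsilon^{-(p+1)}\log^{p^2}(2/\varepsilon)\big)\quad\text{for }p\ge2 .$$

Running the algorithm with $\varepsilon/3$ gives the factor $(1+\varepsilon)\alpha$. The number of handovers is also trivially at most $kN$.

We need two lemmas. The first shows that a short epoch certifies the existence of nearly $k$ disjoint sets with large $\sigma$. Let $c=1/(4\Gamma)$.

**Lemma 8.** *For an epoch with $k>2\ell$, there is $\theta>0$ such that:*

1. *$R(P)$ and $R(S)$ are at most $32\alpha\ell\theta/\varepsilon$;*
2. *$G$ contains at least $k-33\Gamma\ell/\varepsilon$ disjoint sets $C$ with $\sigma(C)^p\ge c\theta$.*

*Proof.* The set $P_\ell$ is nonempty and arises from $A_\ell$ by at most $4\ell$ removals. Their losses are nondecreasing by Proposition 1, and they sum to more than $\varepsilon R(P_\ell)/2$. Let $\theta$ be the last loss. Then $R(P_\ell)\le8\ell\theta/\varepsilon$. By the choice of $\ell$,
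$$R(P)\le(1+\varepsilon)\alpha R^*(k+2\ell-2)\le2\alpha R(P_\ell). \tag{5}$$
Lemma 5 gives $R(S)\le2R(P)$, which proves the first claim.

Let $T$ be the leader set just before the last removal. It has $k-2\ell+1\ge2$ members, each with loss at least $\theta$. Choose cells for $T$, and let $B$ consist of the members whose cells have $\sigma^p<c\theta$. By Proposition 1 and Lemma 3,
$$|B|\theta/2\le R(T\setminus B')\le\Gamma R(T)+|B|\theta/4 .$$
Since $R(T)\le R(P_\ell)$, we obtain $|B|\le32\Gamma\ell/\varepsilon$. The cells of $T\setminus B$ prove the second claim. ∎

Now consider two consecutive epochs, with primes marking the later one. Let $X$ be the set touched by the $\ell$ updates between $G$ and $G'$. Let $C_s$ be the cell stored for $s\in S$, and let $z_s$ be its center. Call $s$ *regular* if $C_s$ is untouched, $C_s$ contains exactly one node of $P'$, and both that node and $s$ are $\delta$-close to $z_s$ in $C_s$. In that case, Step 2 of the later epoch puts $z_s$ in $S'$.

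**Lemma 9.** *At least $k-J$ leaders are regular, for some $J$ with*
$$2\ell\le J=O\big(\alpha(\ell+\ell')/(\varepsilon\delta^p)\big).$$

*Proof.* Let $m=\ell+\ell'$. If $k\le2m$, take $J=2m$. Otherwise Lemma 8 applies to both epochs. With $\bar\theta=\max\{\theta,\theta'\}$, it gives
$$R_G(S)+R_{G'}(P')=O(\alpha m\bar\theta/\varepsilon). \tag{6}$$
Take the sets of Lemma 8 from the epoch that attains $\bar\theta$, and discard those meeting $X$. By Proposition 2, $G$ then has $k-O(m/\varepsilon)$ disjoint sets with $\sigma^p\ge c\bar\theta$.

We first show that most stored cells also have large $\sigma$. Let
$$B=\{s\in S:\sigma(C_s)^p<c^2\bar\theta\},$$
and take $B'$ from Lemma 3. The set $S\setminus B'$ has at most $k-|B|/2$ nodes, so it misses at least $|B|/2-O(m/\varepsilon)$ of the disjoint sets. By (3) and Lemma 3,
$$c\bar\theta\big(|B|/2-O(m/\varepsilon)\big)\le R_G(S\setminus B')\le\Gamma R_G(S)+c\bar\theta|B|/4 .$$
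Together with (6), this gives $|B|=O(\alpha m/\varepsilon)$.

Discard the cells of $B$ and the touched cells. Also discard $C_s$ if either $\operatorname{tr}K^p_{C_s-s}$ or $\operatorname{tr}K^p_{C_s\setminus P'}$ exceeds $(\delta/4)^pc^2\bar\theta$. By (3) and (6), at least $k-J_0$ cells remain, where $J_0=O(\alpha m/(\varepsilon\delta^p))$.

Each remaining cell meets $P'$, because $\operatorname{tr}K_{C_s}^p\ge c^2\bar\theta$. Since $|P'|\le k$, at least $k-2J_0$ of them contain exactly one node $v$ of $P'$. In such a cell,
$$\sigma(C_s-u)\le\delta\sigma(C_s)/4\quad\text{for }u\in\{s,v,z_s\},$$
where the case $u=z_s$ uses the minimality of the center. Lemma 4 shows that $s$ is regular. ∎

*Proof of Theorem 7.* Within an epoch, at most $2\ell-2$ touched nodes join the $k-2\ell+2$ nodes of $S$, so the budget is respected. Proposition 2, Lemma 5, and (5) give
$$R_{G_t}(S_t)\le R_G(S)\le(1+\varepsilon)^2\alpha R_G^*(k+2\ell-2)\le(1+\varepsilon)^2\alpha R^*_{G_t}(k).$$

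We now count the handovers between two consecutive epochs. Let $U$ be the number of $s\in S$ with $s\ne z_s$, and let $Y$ be the number of cells created in the later epoch. All but at most $J$ nodes of $S'$ are centers of regular leaders. Hence the transition makes at most $U+J$ handovers. If such a center $z_s$ does not receive a new cell, it keeps $C_s$, the only stored set that contains it. Therefore
$$U'\le Y+J. \tag{7}$$

We can pass from $(G,S)$ to $(G',S')$ in four stages:

1. Move the regular leaders to their centers.
2. Add the nodes of $X\cap V$.
3. Perform the updates.
4. Add the missing nodes of $S'$, and then remove the surplus nodes.

The last stage has at most $J$ additions and $J+|X|$ removals. By Lemma 6 and $|X|\le J$, the two profiles are at distance at most $4\delta U+9J$.

For each stored cell $C$, let $h^C$ be the function from which it was created, so that $C=\{h^C>2/3\}$. Define
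$$\psi_s=\min\{1,\,6\|h_s-h^{C_s}\|_\infty\},\qquad\Psi=\sum_{s\in S}\psi_s .$$
Fix an optimal matching of the two profiles. Suppose it pairs $s'\in S'$ with $s\in S$, at sup-norm difference $x$. We claim that
$$\psi'_{s'}+\mathbf 1[s'\text{ receives a new cell}]\le\psi_s+6x+\mathbf 1[C_s\text{ is touched}]. \tag{8}$$
The left side is at most $1$, since a new cell has $\psi'_{s'}=0$. If the right side is below $1$, then $C_s$ is untouched and $\|h'_{s'}-h^{C_s}\|_\infty<1/6$. So $C_s$ is a cell of $s'$ and is kept, and (8) follows from the triangle inequality. If $s'$ is instead paired with a zero function, then $x=1$ and the left side is at most $6x$.

Summing over $S'$ gives $\Psi'+Y\le\Psi+24\delta U+55J$. With (7) and $\delta\le1/48$, this yields
$$\Psi'+U'\le\Psi+U/2+56J. \tag{9}$$

Sum (9) over all transitions except the last. In the first epoch $\Psi=0$ and $U\le k$, so $\sum U\le2k+112\sum J$. The epochs involved are complete, so their lengths total at most $N$. Hence $\sum J=O(\alpha N/(\varepsilon\delta^p))$. The last transition makes at most $k$ handovers, and the updates inside epochs make at most $2N$. Substituting (4) completes the proof. ∎

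### B. A Lower Bound

The exponent $p+1$ in Theorem 7 cannot be lowered.

**Theorem 10.** *For each $p\ge1$ there is $c'_p>0$ such that the following holds. Let $k\ge2\cdot6^{p+1}$ and $0<\varepsilon\le3^{-p}/192$. There is a periodic sequence of link updates on a weighted network such that every sequence of $(1+\varepsilon)$-optimal leader sets makes at least*
$$c'_p\min\{k,\varepsilon^{-(p+1)}\}\,\lfloor N/2\rfloor$$
*handovers in the first $N$ updates.*

The proof, given in Appendix B, builds a cascade. Moving one link forces order $1/\varepsilon$ leaders on a cycle to shift. Each of these in turn forces order $\varepsilon^{-p}$ other leaders to move. The bound holds even when the entire sequence is known in advance.

## V. Comparison to Related Leader Selection Problems

Theorem 7 concerns coherence, noise-free leaders, and an amortized count. We now show that each of these restrictions matters. For noise-corrupted leaders with unit gains, the first-order coherence is $\frac12\operatorname{tr}\big((L+D_S)^{-1}\big)$, where $D_S$ is the diagonal indicator matrix of $S$ [3], [4].

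**Proposition 11.** *Each of the following holds for a suitable sequence of weighted networks.*

1. *For $k\ge24$, keeping the convergence rate $\lambda_{\min}(L_{FF})$ within a factor $1.01$ of optimal requires at least $(k/4)\lfloor N/2\rfloor$ handovers.*
2. *For $k$ divisible by $5$, keeping the first-order coherence of unit-gain noise-corrupted leaders within a factor $1.01$ of optimal requires at least $(k/60)\lfloor N/6\rfloor$ handovers.*
3. *For $k\ge4$, keeping the first-order coherence of noise-free leaders within a factor $1.005$ of optimal requires more than $k/2$ handovers at some single update.*

The proofs are given in Appendix B. The third uses an expander as a barrier between two good solutions, as de Berg, Sadhukhan, and Spieksma [15] do for dominating and independent sets.

## VI. Conclusion

We have determined the worst-case amortized number of handovers needed to keep noise-free leaders near-optimal in a changing undirected network. For large $k$ and small $\varepsilon$, it is $\Theta(\min\{k,\varepsilon^{-2}\})$ per update for first-order coherence. For second-order coherence it is $\min\{k,\varepsilon^{-3}\}$, up to a factor $O(\log^4(1/\varepsilon))$.

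We do not know whether the logarithmic factor is necessary. Our lower bounds use widely varying weights, so unweighted networks may allow fewer handovers. Directed networks also remain to be studied.

## Appendix A: Proof of Lemma 5

We may omit the indices with $v_a=z_a$. Let $F=V\setminus S$ and $K=K_F$. Let $E_a$ be the set of loops in $F$ that visit $v_a$ and are not contained in $C_a$.

Every loop in $F$ is of at least one of three kinds:

- it lies in some $C_a-z_a$;
- it avoids $P$ and lies in no $C_a$;
- it belongs to some $E_a$.

Since $\operatorname{tr}K^p_{C_a-z_a}\le\operatorname{tr}K^p_{C_a-v_a}$, equation (2) gives
$$R(S)\le R(P)+\frac1{(p-1)!}\sum_a\int_{E_a}|\omega|^p\,d\nu. \tag{10}$$
For a loop in $E_a$, write $|\omega|=t_{\rm in}+t_{\rm out}$ for the times spent inside and outside $C_a$. We bound the two parts separately.

**Notation.** Fix $a$ and drop the index. Let $I=C-z$, which is a subset of $F$, and define
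$$\rho=K_C(z,z),\quad\phi=K_Ce_z/\rho,\qquad d=K_I(v,v),\quad g=K_Ie_v/d .$$
Thus $\phi_i$ is the probability of reaching $z$ before leaving $C$, and $g_i$ is the probability of reaching $v$ before leaving $I$. Also $\mathcal E(\phi)=1/\rho$.

Closeness gives $\phi_v\ge1/2$ and $K_C(v,v)\le2K_C(v,z)\le2\rho$. The Markov property gives $\phi_i\ge g_i\phi_v$. The Schur complement formula gives $d=K_C(v,v)-K_C(v,z)^2/\rho\le\delta K_C(v,v)$. Hence
$$g\le2\phi,\qquad d\le2\delta\rho. \tag{11}$$

**A generating function.** Let $D$ be a nonnegative diagonal matrix such that $M=L-D$ is positive definite on $F$. Write $M_A$ for the principal block on $A$. By the Feynman–Kac formula and inclusion–exclusion,
$$\int_E e^{\int_0^{|\omega|}D(\omega_t)dt}\,d\nu=\int_0^\infty\Big(\operatorname{tr}e^{-tM_F}-\operatorname{tr}e^{-tM_{F-v}}-\operatorname{tr}e^{-tM_I}+\operatorname{tr}e^{-tM_{I-v}}\Big)\frac{dt}t .$$
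The positive and negative terms involve equally many eigenvalues. Using $\int_0^\infty(e^{-xt}-e^{-yt})\,dt/t=\log(y/x)$ and Cramer's rule, we obtain
$$\int_E e^{\int_0^{|\omega|}D(\omega_t)dt}\,d\nu=\log\frac{M_F^{-1}(v,v)}{M_I^{-1}(v,v)}. \tag{12}$$

**Time outside the cell.** Let $D$ equal a small $\zeta\ge0$ outside $C$ and $0$ on $C$. Define vectors $y$ and $b$, supported on $F\setminus C$, by
$$y_j=\sum_{i\in I}w_{ji}g_i,\qquad b_j=\sum_{i\in C}w_{ji}\phi_i .$$
By (11), $0\le y\le2b$. Block inversion gives $M_F^{-1}(v,v)=d+d^2y^{\mathsf T}M_F^{-1}y$, so (12) becomes
$$\exp\Big(\int_Ee^{\zeta t_{\rm out}}d\nu\Big)=1+d\,y^{\mathsf T}M_F^{-1}y. \tag{13}$$

The integral in (13) is a power series $f(\zeta)$ with nonnegative coefficients. Each coefficient of $f$ is therefore at most the corresponding coefficient of $e^f-1$. By the Neumann series, the coefficient of $\zeta^n$ in $M_F^{-1}$ is entrywise at most $K^{n+1}$. So for every $n\ge0$,
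$$\int_Et_{\rm out}^n\,d\nu\le n!\,d\,y^{\mathsf T}K^{n+1}y\le8\,n!\,\delta\rho\,b^{\mathsf T}K^{n+1}b. \tag{14}$$

On $F$ we have $b=-L\phi$. Hence $b^{\mathsf T}u=-\mathcal E(\phi,u)$ for every $u$ supported in $F$. By Cauchy–Schwarz, $\rho(b^{\mathsf T}u)^2$ is at most the energy of $u$ on the links meeting $C$. Each link meets at most two of the sets $C_a$, so on $F$,
$$\rho\,bb^{\mathsf T}\preceq L_{FF},\qquad\sum_a\rho_ab_ab_a^{\mathsf T}\preceq2L_{FF}.$$
The first inequality gives $\rho\,b^{\mathsf T}Kb\le1$. Using (14) with $n=0$ and (13) with $\zeta=0$, we get
$$\nu(E)\le8\delta,\qquad d\le K(v,v)\le(1+8\delta)d. \tag{15}$$
The second inequality, with $n=p$ in (14), gives
$$\sum_a\int_{E_a}t_{\rm out}^p\,d\nu\le16\,p!\,\delta\,R(S). \tag{16}$$

**Time inside the cell.** Let $\beta$ be the largest eigenvalue of the block of $K$ indexed by $I$. Let $D$ equal $1/(2\beta)$ on $I$ and $0$ elsewhere. Then $M_F\succeq L_{FF}/2$ and $M_I^{-1}(v,v)\ge d$. By (12) and (15),
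$$\int_Ee^{t_{\rm in}/(2\beta)}d\nu\le\log(2+16\delta)\le1 .$$
Let $\lambda=\log(1/\delta)$. For $x\ge0$ we have $x^p\le2^p(\lambda^p+p!\,e^{x-\lambda})$. Therefore
$$\int_Et_{\rm in}^p\,d\nu\le(4\beta)^p\,\delta\,(8\lambda^p+p!).$$
The top unit eigenvectors of the blocks, for different $a$, are orthonormal. Jensen's inequality then gives $\sum_a\beta_a^p\le\operatorname{tr}K^p$, and so
$$\sum_a\int_{E_a}t_{\rm in}^p\,d\nu=O\big(\delta\log^p(1/\delta)\big)R(S). \tag{17}$$

**Removing the logarithm for $p=1$.** Let $\bar g=Ke_v/K(v,v)$, the probability of reaching $v$ before $S$. Take $D=\zeta$ on $I$ and $0$ elsewhere, and differentiate (12) at $\zeta=0$. With (15), this gives
$$\int_Et_{\rm in}\,d\nu=\sum_{i\in I}\big(K(v,v)\bar g_i^2-dg_i^2\big)\le\sum_{i\in I}\big(8\delta d\,\bar g_i^2+2d\,\bar g_i(\bar g_i-g_i)\big). \tag{18}$$
For the first term, $d\bar g_i^2\le K(i,v)^2/K(v,v)\le r(i,S)$.

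For the second term, let $h_z$ refer to the leader set $S$. We use four inequalities.

- $\bar g_i\le2h_z(i)$, because $h_z(i)\ge\bar g_i\phi_v$.
- $0\le\bar g_i-g_i\le1-\phi_i$, because a walk counted by $\bar g_i$ but not by $g_i$ leaves $C$ before reaching $z$.
- $\rho(1-\phi_i)\le r(i,z)$. Shorting the nodes outside $C$ gives $r(i,z)\ge K_C(i,i)+\rho-2K_C(i,z)$, and $K_C(i,z)\le K_C(i,i)$.
- $h_z(i)\,r(i,z)\le r(i,S)$. An excursion from $i$ reaches a set $A$ with probability $1/(L_{ii}\,r(i,A))$. The value $h_z(i)$ is at most the probability that an excursion reaches $z$, given that it reaches $S$.

Together with (11), they give $2d\,\bar g_i(\bar g_i-g_i)\le8\delta\,r(i,S)$. Summing (18) over the disjoint sets $C_a$ yields, for $p=1$,
$$\sum_a\int_{E_a}t_{\rm in}\,d\nu\le16\delta R(S). \tag{19}$$

**Conclusion.** We have $|\omega|^p\le2^p(t_{\rm in}^p+t_{\rm out}^p)$. By (16), (17), and (19), the last term of (10) is at most $\varepsilon R(S)/2$ once $c_p$ in (4) is small enough. Hence $R(S)\le R(P)/(1-\varepsilon/2)\le(1+\varepsilon)R(P)$. ∎

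## Appendix B: Proofs of Theorem 10 and Proposition 11

### A. Networks with Masses

It is convenient to give each node a positive integer mass $m_i$ and to use the cost $\operatorname{tr}\big((\operatorname{diag}(m)K_F)^p\big)$. Let $\tau_i=m_i\,r(i,S)$. Since $K_F$ is nonnegative, this cost is at least $\sum_i\tau_i^p$. The largest eigenvalue of $\operatorname{diag}(m)K_F$ is at least $\max_i\tau_i$. Both bounds are equalities when no two followers are adjacent.

Masses can be realized in the model of Section II. Replace node $i$ by a star of $m_i$ nodes centered at $i$, with links of weight $\xi$. As $\xi\to\infty$, the cost of a leader set tends to the mass-weighted cost of the set of stars that it meets. To raise the budget from $k_0$ to $k$, attach $k-k_0$ pendant nodes by links of weight $1/\xi$. The cost then tends to infinity unless all of them, and at least one other node, are leaders. Otherwise they have no effect in the limit.

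There are only finitely many leader sets. So for large $\xi$, every $(1+\varepsilon)$-optimal set induces a $(1+\varepsilon)$-optimal set of the network with masses and budget $k_0$. The same holds for the largest eigenvalue.

### B. The Cascade Network

Let $q\ge6$ and $n\ge1$ be integers. Take a cycle of $2q$ *hubs* $u_0,\dots,u_{2q-1}$, each of mass $n$, with links of weight $n/q$. For each even $j$, add $n$ *pairs* $\{a,b\}$ of nodes of mass $1$, with
$$w_{ab}=1,\qquad w_{au_j}=w_{bu_{j+1}}=1/q .$$
Every hub has weighted degree $3n/q$. The budget is $k_0=q+qn$.

One of $u_0,u_1$ is *heavy* and has mass $2n$. We realize this by joining an extra star of $n$ nodes to it with one link of weight $\xi$. A *switch* inserts the link from this star to the other hub and then deletes the old link. It takes two updates and keeps the network connected.

Suppose a follower $i$ has a set $A$ of pairwise nonadjacent follower neighbors. Grounding all other nodes shows that $1/r(i,S)\le L_{ii}-\sum_{j\in A}w_{ij}^2/L_{jj}$. This gives three bounds.

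- **(i)** A follower in a pair has $\tau\ge q/(q+1)$. If both nodes of the pair are followers, each has $\tau\ge q/2$.
- **(ii)** A follower hub that is heavy, or adjacent to a follower hub, has $\tau\ge\frac98\cdot\frac q3$.
- **(iii)** A follower hub adjacent to $x$ followers in pairs has $\tau\ge\frac q3\big(1+\frac{x}{4nq}\big)$.

The *ideal* leader set contains the $q$ hubs with the parity of the heavy hub. From each pair, it contains the node adjacent to a follower hub. No two of its followers are adjacent. A switch changes its choice in every pair.

### C. Proof of Theorem 10

Take $n=q^p$, where
$$q=\Big\lfloor\min\Big\{(k/2)^{1/(p+1)},\ \frac1{32\cdot3^p\varepsilon}\Big\}\Big\rfloor\ge6 .$$
Then $k_0\le k$. Let $\lambda=(q/3)^p\ge2$ and $\kappa=(q/(q+1))^p\le1$. The ideal set has cost
$$R_0=qn\kappa+q\lambda\le2\cdot3^pq\lambda .$$

For a set $S$ with $|S|\le k_0$, charge $\lambda$ to each leader and $\tau_i^p$ to each follower. Define the *excess* of a hub as its charge minus $\lambda$, and that of a pair as its total charge minus $\lambda+\kappa$. The cost of $S$ is at least $R_0$ plus the total excess.

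By (i)–(iii), all excesses are nonnegative. A pair with zero or two leaders has excess at least $\lambda/2$. A hub as in (ii) has excess at least $\lambda/8$. A hub as in (iii) has excess at least $\lambda x/(4nq)$.

If $S$ is $(1+\varepsilon)$-optimal, its total excess is at most $\varepsilon R_0\le\lambda/16$. So each pair has exactly one leader, and at most $q$ hubs are leaders. The follower hubs are pairwise nonadjacent and not heavy. Hence the hub leaders are exactly those of the ideal set. The bound from (iii) then shows that at most $qn/4$ pairs differ from the ideal set.

This holds both before and after a switch. So each switch forces at least $qn/2=q^{p+1}/2$ handovers. Repeating the switch proves the theorem. ∎

### D. Proof of Proposition 11

1\) Use the cascade network with $q=6$ and $n=\lfloor k/6\rfloor-1\ge k/12$. For the ideal set, the largest eigenvalue of $\operatorname{diag}(m)K_F$ is $2$. So a near-optimal set has $\tau_i\le2.02$ for all $i$.

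By (i), (ii), and the budget, each pair has one leader and the hub leaders are those of the ideal set. By (iii), each follower hub is adjacent to at most $n/4$ followers in pairs. Every switch therefore forces at least $3n\ge k/4$ handovers.

2\) Take three stars of $k$ nodes each, with links of weight $\xi$. Join their centers in a triangle with one link of weight $\xi$ and two of weight $1/\xi$. Call the star not on the strong triangle link *isolated*, and suppose it holds $xk$ leaders.

As $\xi\to\infty$, the limit of $\operatorname{tr}\big((L+D_S)^{-1}\big)$ is at least
$$f(x)=\frac1x+\frac2{1-x},$$
with equality when $|S|=k$. We have $f(x)>1.01\,f(2/5)$ for $x\le0.35$. So for large $\xi$, a near-optimal set has more than $0.35k$ leaders in the isolated star.

Isolate the three stars in turn, which takes six updates. At the start of each round, some star has at most $k/3$ leaders. It must gain at least $k/60$ during the round.

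3\) By [16], there is a $3$-regular bipartite multigraph with sides $A$ and $B$ of size $k$ whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt2$. Treat multiplicities as weights. Start with mass $1$ on $A$ and mass $2$ on $B$. Lower the masses on $B$ to $1$ one at a time, and then raise those on $A$ to $2$ one at a time. Each step removes or attaches one leaf.

Let $e(F)$ be the total link weight inside $F$. The Neumann series for $K_F$ shows that the cost is at least
$$\frac13\sum_{i\in F}m_i+\frac2{27}\,e(F). \tag{20}$$
One side always has unit masses, so the optimum is always $k/3$. By (20), a near-optimal set has $|S\cap A|\le k/200$ at the start and $|S\cap A|\ge199k/200$ at the end.

Suppose that $|S\cap A|=xk$ with $1/4\le x\le3/4$. Add nodes of $B$ until $|S|=k$, which does not increase the cost. The eigenvalue bound gives
$$e(F)\ge(3-2\sqrt2)\,x(1-x)\,k\ge k/32 .$$
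By (20), the cost is at least $(1+1/144)k/3$, so $S$ is not near-optimal. Hence $|S\cap A|$ must jump from below $k/4$ to above $3k/4$ at a single update. ∎
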